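# The Stability and Complexity of the Gaussian NPMLE

Claude

*Autonomous unpublished manuscript*

## Abstract

The nonparametric maximum likelihood estimator (NPMLE) is a standard tool for fitting Gaussian location mixtures. Its objective is concave, but nearly maximising the objective need not locate the maximiser. Even in one dimension, existing running-time guarantees for locating it require generic data and contain an unquantified data-dependent term. We prove that the univariate log-likelihood falls off quadratically around the fitted density for *every* dataset, with a constant that depends only on the sample size. This gives a deterministic algorithm that computes the NPMLE to Wasserstein error $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$, settling a question of Polyanskiy and Sellke in the worst case. We also show that the fitted density is a Lipschitz function of the data, determine the order of the best Hölder exponent for the mixing distribution, and compute the exact number of atoms in smoothed polynomial time.

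## 1 Introduction

An optimisation problem is *stable* if every nearly optimal point lies near the optimum. Concavity alone says little about this. Both $-t^2$ and $-\exp(-1/t^2)$ are concave near their maximiser $0$, but locating it to $b$ bits takes objective values with $2b$ bits in the first case and about $4^b$ bits in the second.

This distinction matters for the NPMLE (Kiefer & Wolfowitz, 1956), which maximises the likelihood of a Gaussian location mixture over all mixing distributions. The estimator needs no tuning and has strong guarantees for density estimation and empirical Bayes denoising (Jiang & Zhang, 2009; Saha & Guntuboyina, 2020). It is discrete, and its atoms are often read as cluster centres. In practice it is computed by EM (Laird, 1978) or by convex programming on a grid (Koenker & Mizera, 2014). The likelihood of an approximate solution can be certified, also in higher dimension (Gupta & Mukherjee, 2026).

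Certifying the mixing distribution itself is harder, since Gaussian convolution nearly erases large differences between measures. Polyanskiy & Sellke (2025) asked two questions about the univariate NPMLE. Can it be certifiably approximated to Wasserstein error $\varepsilon$ in time $\varepsilon^{-O(1)}$? Can its number of atoms $k$ be computed? They answered both for almost every dataset in $[-cn^{1/4},cn^{1/4}]^n$. For small enough $\varepsilon$, their algorithm takes time $T_0+O(nk^2\log\log(1/\varepsilon))$, where $T_0$ depends on the data and is not given an explicit bound. To our knowledge, no polynomial bound on the total running time was known.

Our contributions are as follows.

- We prove a quadratic growth inequality for the log-likelihood, with no assumption on the range, separation or genericity of the data.
- We deduce that the fitted density is Lipschitz in the data. For data in $[-L,L]$, we show that the best exponent in a Wasserstein error bound is $\Theta(1/L^2)$.
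- We compute the NPMLE of *every* dataset to Wasserstein error $\varepsilon$, deterministically, in time polynomial in the input length and $\log(1/\varepsilon)$.
- For independent data with bounded densities and moderate range, we show that the same algorithm finds the exact number of atoms in polynomial time with high probability.

## 2 The NPMLE and its Optimality Conditions

Let $K(x,\theta)=e^{-(x-\theta)^2/2}$. For a mixing distribution $\pi$ on $\mathbb R$ and a compactly supported data distribution $\nu$, define
$$f_\pi(x)=\int K(x,\theta)\,d\pi(\theta),\qquad \ell(\pi)=\int\log f_\pi\,d\nu .$$
The NPMLE $\hat\pi=\hat\pi_\nu$ maximises $\ell$. We write $\hat f=f_{\hat\pi}$ and call $\Delta(\pi)=\ell(\hat\pi)-\ell(\pi)$ the *gap* of $\pi$.

**Theorem 2.1** (Lindsay, 1983). *A maximiser exists and is supported in the convex hull of $\operatorname{supp}\nu$. The function*
$$D(\theta)=\int\frac{K(x,\theta)}{\hat f(x)}\,d\nu(x)$$
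*satisfies $D\le1$ on $\mathbb R$, with equality on $\operatorname{supp}\hat\pi$. If $\nu$ is the empirical distribution of $n$ points, some maximiser has at most $n$ atoms.*

For general $\nu$, the first two statements follow as they do for samples, by weak compactness and by differentiating towards a point mass. For a sample, keeping only the $i$th term of $D(x_i)\le1$ gives $\hat f(x_i)\ge1/n$.

The next definition treats bounded and unbounded data together.

**Definition 2.1.** For an integer $N\ge2$, the distribution $\nu$ is *$N$-regular* if its support is covered by at most $N$ closed intervals, each of length at most $N$ and mass at least $1/N$.

Every empirical distribution of $n\ge2$ points is $n$-regular. Every distribution on $[-L,L]$, $L\ge1$, is $\lceil2L\rceil$-regular. In the latter case $\hat\pi$ has $O(L^2)$ atoms (Polyanskiy & Wu, 2020; see Appendix A.1).

We use two distances between mixing distributions. The first is the truncated Wasserstein distance $\overline W$, which has transport cost $\min(1,|\theta-\theta'|)$. On an interval of length $\Lambda\ge1$ we have $\overline W\le W_1\le\Lambda\overline W$. The second is
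$$\|\pi-\pi'\|=\sup_{\varphi\in\mathcal F}\Big|\int\varphi\,d(\pi-\pi')\Big|,\qquad \mathcal F=\{\varphi\text{ entire}:\ |\varphi(\theta+iy)|\le e^{y^2}\text{ for all }\theta,y\in\mathbb R\}.$$
Since $|K(x,\theta+iy)|=K(x,\theta)e^{y^2/2}$, this norm dominates $\sup|f_\pi-f_{\pi'}|$. It also dominates the total variation distance between $\pi*\mathcal N(0,1)$ and $\pi'*\mathcal N(0,1)$.

**Lemma 2.1** (Wu & Yang, 2020). *If two distributions on $[-1,1]$ have their first $2k$ moments within $\delta$ of each other, and one of them has at most $k$ atoms, then their $W_1$ distance is $O(k\delta^{1/(2k)})$.*

**Corollary 2.1.** *If $\pi'$ has $k$ atoms and $\pi$ is any distribution on $\mathbb R$, then $\overline W(\pi,\pi')\le Ck^{5/2}\|\pi-\pi'\|^{1/(2k)}$.*

*Proof.* Let $\theta_1,\dots,\theta_k$ be the atoms, let $\Phi$ be the standard normal distribution function, and put
$$\Psi(\theta)=\frac1k\sum_j\Phi\big((\theta-\theta_j)/\sqrt{2k}\big).$$
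Since $|\Phi(u+iv)|\le2e^{v^2}$, we have $4^{-k}\Psi^r\in\mathcal F$ for $r\le2k$. By Lemma 2.1, the images of $\pi$ and $\pi'$ under $\Psi$ are within $O(k\|\pi-\pi'\|^{1/(2k)})$ in $W_1$. The map $\Psi$ is increasing, with derivative at least $ck^{-3/2}$ within distance $1$ of each atom. Hence $\min(1,|\theta-\theta_j|)\le Ck^{3/2}|\Psi(\theta)-\Psi(\theta_j)|$, and the claim follows. ∎

**Notation.** Unless stated otherwise, $C$ and $c$ are absolute positive constants. The letter $P$ stands for a quantity of the form $N^C$, and $M$ for one of the form $\exp(N^C)$. All four may change between occurrences.

## 3 Stability of the NPMLE

### 3.1 Growth is *not* quadratic in Wasserstein distance

One might hope for a bound $\overline W(\pi,\hat\pi)\le C_L\sqrt{\Delta(\pi)}$ for data in $[-L,L]$. In fact no fixed exponent works for all $L$.

**Theorem 3.1.** *Let $L\ge3$ and $m=\lfloor L^2/8\rfloor$. If $\overline W(\pi,\hat\pi_\nu)\le C_L\Delta(\pi)^\alpha$ for all $\pi$ and all $\nu$ on $[-L,L]$, then $\alpha\le1/(2m)$.*

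*Summary of proof.* We take the data to be a quadrature rule for a slightly widened Gaussian. A narrow Gaussian mixing distribution and its own quadrature rule are then both almost optimal, yet comparatively far apart.

*Proof.* Constants in this proof may depend on $L$. Let $Z$ be standard normal. Independently, let $Y$ follow the $m$-point Gauss–Hermite rule, so that $|Y|\le2\sqrt m$ and $Y$ has the same first $2m-1$ moments as $Z$. Put $E(w)=e^{w^2/2}-\mathbb Ee^{wY}$. The quadrature error formula gives $E(u)>0$ for real $u\ne0$. It also gives $E(w)=aw^{2m}+O(|w|^{2m+2})$ with $a>0$. This expansion holds on every vertical strip, as $E$ is bounded there.

For small $s>0$ let $\sigma^2=1+s^2$. Let $\nu,\pi_1,\pi_2$ be the laws of $\sigma Y$, $sZ$ and $sY$. Then $\nu$ is supported in $[-L,L]$ and $f_{\pi_1}(x)=\sigma^{-1}e^{-x^2/(2\sigma^2)}$. Hence
$$D_1(\theta):=\int\frac{K(x,\theta)}{f_{\pi_1}(x)}\,d\nu(x)=\sigma e^{-\theta^2/2}\,\mathbb Ee^{(\sigma\theta+isZ)Y}=1-\sigma e^{-\theta^2/2}\,\mathbb E\,E(\sigma\theta+isZ).$$
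The last step uses that the integral would equal $1$ if $Y$ were standard normal.

Young's inequality gives $\mathbb E(u+isZ)^{2m}\ge u^{2m}/2-Cs^{2m}$. So $\mathbb E\,E(u+isZ)\ge-Cs^{2m}$ when $|u|$ is below a small constant $u_0$. On $u_0\le|u|\le2L$, this expectation converges uniformly to $E(u)>0$ as $s\to0$. Thus $D_1\le1+Cs^{2m}$ on $[-L,L]$, and Jensen's inequality gives
$$\Delta(\pi_1)\le\log\int D_1\,d\hat\pi\le Cs^{2m}.$$
Moment matching gives $f_{\pi_2}=f_{\pi_1}+O(s^{2m})$, so $\Delta(\pi_2)\le Cs^{2m}$ too. But $\overline W(\pi_1,\pi_2)\ge cs$. Letting $s\to0$ yields $2m\alpha\le1$. ∎

### 3.2 Growth *is* quadratic in the fitted density

Our main result shows that this loss arises only in passing from a density to its mixing distribution.

**Theorem 3.2.** *For every $N$-regular $\nu$ and every mixing distribution $\pi$,*
$$\|\pi-\hat\pi\|^2\le\exp(N^C)\,\Delta(\pi).$$

*Proof.* See Appendix A. ∎

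*High-level intuition.* A small gap forces $\pi$ to lie where $1-D$ is small. It also forces $f_\pi$ to agree with $\hat f$ at the data. Each place where $D$ nearly touches $1$ therefore contributes one unknown, and each data point contributes one equation. The danger is that nearly coincident data points give nearly redundant equations.

We show that clustering the data removes unknowns whenever it removes needed equations. More precisely, the near-contacts can be matched to nearby, *separated* data points, and the resulting linear system has a bounded inverse. Counting near-contacts as complex zeros of $1-D$ lets us dispense with nondegeneracy assumptions. The argument is a quantitative counterpart of the total positivity proof of uniqueness by Lindsay & Roeder (1993).

Theorem 3.2 and Corollary 2.1 together give an error bound for the mixing distribution.

**Corollary 3.1.** *If $\nu$ is $N$-regular and $\hat\pi$ has $k$ atoms, then for every $\pi$,*
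$$\overline W(\pi,\hat\pi)\le Ck^{5/2}\big(\exp(N^C)\,\Delta(\pi)\big)^{1/(4k)}.$$

In particular, the maximiser is unique. For data in $[-L,L]$ the exponent is $\Omega(1/L^2)$, which matches Theorem 3.1.

**Corollary 3.2.** *If $\nu_1$ and $\nu_2$ are $N$-regular, then $\|\hat\pi_{\nu_1}-\hat\pi_{\nu_2}\|\le\exp(N^C)\,W_1(\nu_1,\nu_2)$.*

*Proof.* We use the standard passage from quadratic growth to Lipschitz dependence. Write $d$ for the left side and $f_1,f_2$ for the two fits. As $d\le2$, we may assume $W_1(\nu_1,\nu_2)\le1/N$. Every covering interval of either distribution is then within distance $1$ of the support of the other. By Lemma A.1 and inequality (1) of the appendix, $f_1,f_2\ge1/M$ within distance $1$ of either support.

Both $K(x,\cdot)$ and $\frac12\partial_xK(x,\cdot)$ belong to $\mathcal F$. So $r=\log(f_1/f_2)$ satisfies $|r|,|r'|\le Md$ on that neighbourhood. It is therefore $Md$-Lipschitz on the union of the supports. Optimality of $f_2$ gives $\int r\,d\nu_2\le0$. By Theorem 3.2,
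$$d^2\le M\int r\,d\nu_1\le M\int r\,d(\nu_1-\nu_2)\le Md\,W_1(\nu_1,\nu_2).\qquad∎$$

For example, draw $n$ independent points from any $\nu$ on $[-L,L]$, $L\ge2$. Their empirical distribution has expected $W_1$ error at most $L/\sqrt n$. The fitted mixture is therefore within expected total variation $\exp(L^C)/\sqrt n$ of its population version, uniformly in $\nu$.

## 4 Application: Computing the NPMLE

In this section $\nu$ is the empirical distribution of $x_1,\dots,x_n$, with $n\ge2$. Running times count bit operations.

### 4.1 Maximising the likelihood

Corollary 3.1 calls for an exponentially small gap, which the ellipsoid method can deliver. We use the following consequences of Grötschel et al. (1988, Chapters 4 and 6). Let $Q$ be a polytope whose vertices have polynomial bit length, and suppose linear functions can be maximised exactly over $Q$ in polynomial time. Then the following tasks also take polynomial time:

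1. separating points from $Q$;
2. writing a rational point of $Q$ as a convex combination of vertices;
3. maximising an efficiently computable Lipschitz concave function to $B$ bits over the intersection of $Q$ with a box, given a ball inside that intersection. Here the time is polynomial in $B$ as well.

**Lemma 4.1.** *Given rational data and $B$, one can compute a finitely supported $\pi$ in the convex hull of the data with $\Delta(\pi)\le Cn2^{-B}$, in time polynomial in $B$ and the input length.*

*Proof.* We may assume $2^B\ge100n$. Take the unit intervals with integer endpoints that come within distance $B$ of the data. Let $\Theta$ be the set of multiples of $2^{-B}$ in these intervals. On each interval, Taylor expansion gives a rational polynomial $v_i$ of degree $O(B)$ that is within $2^{-B}$ of $K(x_i,\cdot)$. (Lee et al., 2021, use such expansions for mode finding.) Let $Q\subset\mathbb R^n$ be the convex hull of $0$, the unit vectors $e_i$, and the points $v(\theta)$ for $\theta\in\Theta$.

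A rational polynomial can be optimised exactly over the grid points of an interval in polynomial time: isolate the roots of its derivative, and test the adjacent grid points and the endpoints. This gives linear maximisation over $Q$. It also recovers a $\theta$ from a vertex $u=v(\theta)$, by minimising $|v(\cdot)-u|^2$.

Maximise $\frac1n\sum_i\log u_i$ over the points of $Q$ with all $u_i\ge1/(4n)$. This set contains the cube $[1/(4n),3/(4n)]^n$, and the objective is $4n$-Lipschitz on it in the maximum norm. Every vector $(K(x_i,\theta))_i$ with $\theta\in\mathbb R$ is within $2^{1-B}$ of $Q$. Since $\hat f(x_i)\ge1/n$, we obtain a point $u$ with value at least $\ell(\hat\pi)-Cn2^{-B}$.

Decompose $u$ into vertices. Replace $v(\theta)$ by an atom at $\theta$, $e_i$ by an atom at $x_i$, and $0$ by an atom at $x_1$. The resulting $\pi$ has $f_\pi(x_i)\ge u_i-2^{-B}$. Projecting its atoms onto the convex hull of the data can only increase the likelihood. ∎

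### 4.2 Locating the maximiser

Suppose $\hat\pi=\sum_{j=1}^kw_j\delta_{\theta_j}$, and let
$$\kappa=\min_{j\ne l}w_j|\theta_j-\theta_l|,$$
with $\kappa=\infty$ if $k=1$. This is the $W_1$ distance from $\hat\pi$ to the distributions with fewer than $k$ atoms, because optimal median centres on the line can be chosen among the atoms.

**Theorem 4.1.** *There is a deterministic algorithm that, given any rational $x_1,\dots,x_n$ and $\varepsilon\in(0,1)$, returns a distribution $\pi$ with $W_1(\pi,\hat\pi)\le\varepsilon$. It runs in time polynomial in the input length and $\log(1/\varepsilon)$. The output never has more atoms than $\hat\pi$, and has exactly as many if $\varepsilon\le\kappa$.*

*Proof.* Let $\Lambda\ge1$ bound the range of the data. Apply Lemma 4.1 with $B=\lceil n^C+Cn\log(n\Lambda/\varepsilon)\rceil$ to obtain $\tilde\pi$. Corollary 3.1, with $N=n$ and $k\le n$, gives $W_1(\tilde\pi,\hat\pi)\le\varepsilon/4$.

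For $j=1,2,\dots$, compute the distribution with at most $j$ atoms that is closest to $\tilde\pi$ in $W_1$. This is weighted $j$-median on the line, which dynamic programming solves exactly. Return the first such distribution within $\varepsilon/4$ of $\tilde\pi$. Since $\hat\pi$ qualifies, the search stops by $j=k$. The output is within $\varepsilon/2$ of $\hat\pi$, so it has $k$ atoms if $\varepsilon\le\kappa$. ∎

The error guarantee holds a priori, so no data-dependent stopping test is needed. Real inputs are covered as well: by Corollaries 2.1 and 3.2, it suffices to read polynomially many bits of each $x_i$.

### 4.3 Counting the atoms

The number of atoms is a discontinuous function of the data, so no fixed precision determines it for all inputs. For random inputs, polynomially many bits suffice with high probability.

**Theorem 4.2.** *Let $L\ge2$, $\beta\ge1$ and $n\ge L^C$. Let $x_1,\dots,x_n$ be independent, with possibly different densities supported in $[-L,L]$ and bounded by $\beta$. Then for all $\eta\in(0,1)$,*
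$$\mathbb P(\kappa\le\eta)\le(\beta n)^{L^C}\sqrt\eta .$$

*Proof.* See Appendix B. ∎

Now run the algorithm of Theorem 4.1 with $\varepsilon=\alpha^2(\beta n)^{-2L^C}$. With probability at least $1-\alpha$ it returns the exact number of atoms, in time polynomial in $n$, $\log\beta$ and $\log(1/\alpha)$.

## 5 Conclusion and Discussion

The univariate Gaussian NPMLE satisfies a quadratic growth inequality that is uniform over datasets, and it can be computed in Wasserstein distance in worst-case polynomial time. The restriction to one dimension is necessary for Theorem 3.2, since the NPMLE of three points in the plane need not be unique (Soloff et al., 2025).

We have not optimised the constant $\exp(N^C)$, and the algorithm is not meant to compete with practical solvers. Its count of atoms is correct with high probability but carries no certificate. Whether that count can be computed for every rational dataset remains open.

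# Appendix

## A Proof of Theorem 3.2

Fix an $N$-regular $\nu$ and a maximiser $\hat\pi$. Put $U=1-D$ and $R=129N^5$. The function $U$ is entire and nonnegative on $\mathbb R$, and it satisfies $|U(\theta+iy)|\le2e^{y^2/2}$. Zeros are always counted with multiplicity.

### A.1 The zeros of $U$

**Lemma A.1.** *We have $\hat f\ge e^{-3N^2}$ on $\operatorname{supp}\nu$.*

*Proof.* From $(x'-\theta)^2\le2(x-\theta)^2+2(x-x')^2$ and Jensen's inequality,
$$f_\pi(x')\ge e^{-(x-x')^2}f_\pi(x)^2.\tag{1}$$
For a covering interval $I$ and $\theta\in I$, we have $1\ge D(\theta)\ge e^{-N^2/2}/(N\max_I\hat f)$. By (1), $\min_I\hat f\ge e^{-2N^2}/N^2\ge e^{-3N^2}$. ∎

The next lemma is classical. Zero counting of this kind was applied to the NPMLE by Polyanskiy & Wu (2020).

**Lemma A.2.** *Let $F$ be entire, with $F(a)\ne0$ and $|F|\le e^h|F(a)|$ on $|\zeta-a|\le4r$, where $r\ge1$. Then $F$ has at most $2h$ zeros $\zeta_l$ in $|\zeta-a|<2r$. Moreover, for $|\zeta-a|\le r$,*
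$$|F(\zeta)|\ge|F(a)|\,(3er)^{-2h}\prod_l\min(1,|\zeta-\zeta_l|).$$

*Proof.* The count is Jensen's formula. Normalise so that $a=0$ and $F(0)=1$. Divide $F$ by the Blaschke factors $2r(\zeta-\zeta_l)/(4r^2-\bar\zeta_l\zeta)$. On $|\zeta|<2r$ the quotient $G$ has no zeros, $|G|\le e^h$, and $|G(0)|\ge1$. Harnack's inequality for $h-\log|G|$ gives $|G|\ge e^{-2h}$ on $|\zeta|\le r$. On that disc, each Blaschke factor has modulus at least $|\zeta-\zeta_l|/(3r)$. ∎

If $\nu$ is supported in $[-L,L]$, then $\hat f\ge e^{-2L^2}$ there, so $U(5L)\ge1/2$. Taking $a=5L$ and $r=4L$ gives the $O(L^2)$ bound on the number of atoms quoted in Section 2.

For $\tau\in(0,1]$, consider the zeros of $U$ in the strip $|\operatorname{Im}\zeta|\le\tau$. Real zeros have even multiplicity, and the others come in conjugate pairs. We can therefore list them as $z_1,\bar z_1,\dots,z_J,\bar z_J$, ordered so that $\theta_j:=\operatorname{Re}z_j$ is nondecreasing. Define
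$$\omega(\theta)=\prod_{j=1}^J\min(1,|\theta-z_j|).$$

**Lemma A.3.** *We have $J\le R$, and $U(\theta)\ge M^{-1}\tau^P\omega(\theta)^2$ for all real $\theta$.*

*Proof.* Call $a\in\mathbb R$ *remote* if its distance to $\operatorname{supp}\nu$ is at least $3N$. For such $a$, Lemma A.1 gives $D(a)\le e^{-3N^2/2}$. Hence $|U(a+iy)|\ge1/2$ for $|y|\le1$.

The points that are not remote are covered by $N$ intervals of length $7N$. So every real number is within $r=4N^2$ of a remote point. Lemma A.2 applies at each remote point, with this $r$ and $h=129N^4$. The part of the strip above any one of the $N$ intervals lies in a single such disc of radius $2r$. Thus $2J\le2hN$, that is, $J\le R$.

For the lower bound, apply Lemma A.2 at a remote point within $r$ of $\theta$. Zeros outside the strip contribute factors of at least $\tau$. Including the remaining zeros of the strip can only decrease the product. ∎

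### A.2 Matching zeros to separated data points

This is the central step of the proof.

**Lemma A.4.** *There is $\delta=\exp(-N^C)$ with the following property. If $\tau\le\delta$ and $A\subseteq\operatorname{supp}\nu$ has $\nu(A)\ge1-\delta$, then there are $x_1,\dots,x_J\in A$ with*
$$x_{j+1}-x_j\ge\delta,\qquad|x_j-\theta_j|\le R.$$

*Proof.* The quantities $M$ in this proof do not depend on $\delta$ or $\tau$. Let $S$ be a maximal $\delta$-separated subset of $A$. It suffices to match the indices $j$ to distinct points of $S\cap[\theta_j-R,\theta_j+R]$, since sorting a matching on the line does not increase its largest displacement.

Suppose there is no such matching. By Hall's theorem, some set of indices has too few neighbours. Passing to a connected component of the union of their intervals, we obtain an interval $I=[a,b]$ of length at most $2R^2$ and an integer $0\le m<R$ such that:

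- $S\cap[a-R,b+R]$ consists of exactly $m$ points $s_1,\dots,s_m$;
- $\theta_j\in I$ for all $j$ in a set $\mathcal J$ of $m+1$ indices.

Consider the differential operator
$$\mathcal L=\partial_\theta^m\prod_{l=1}^m(\partial_\theta+\theta-s_l).$$
We will show that $\mathcal LU$ is bounded away from zero on $I$, and then that it nearly vanishes somewhere on $I$.

*Lower bound.* The product sends the constant $1$ to a monic polynomial of degree $m$, so $\mathcal L1=m!$. Also $(\partial_\theta+\theta-s)K(x,\theta)=(x-s)K(x,\theta)$. Therefore
$$\mathcal LU(\theta)=m!-\int\frac{\partial_\theta^mK(x,\theta)}{\hat f(x)}\prod_{l=1}^m(x-s_l)\,d\nu(x).\tag{2}$$
Fix $\theta\in I$ and write $t=|x-\theta|$. Then $|x-s_l|\le t+3R^2$ and $|\partial_\theta^mK|\le(t+m)^me^{-t^2/2}$. By Lemma A.1, the integrand in (2) has absolute value at most
$$e^{3N^2}(t+3R^2)^{2R}e^{-t^2/2}.$$
We split the integral into three parts.

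- Where $t\ge R-1$, this bound is at most $1/4$ by the choice of $R$.
- Where $t<R-1$ and $x\notin A$, the bound is at most $M$ and the mass is at most $\delta$.
- Where $t<R-1$ and $x\in A$, some point of $S$ lies within $\delta$ of $x$. It must be one of the $s_l$, so the integrand is at most $M\delta$ in absolute value.

Thus $\mathcal LU\ge3/4-M\delta$ on $I$.

*Near-vanishing.* We move the zeros indexed by $\mathcal J$ to the real axis. Put
$$q(\zeta)=\prod_{j\in\mathcal J}(\zeta-z_j)(\zeta-\bar z_j),\qquad\tilde q(\zeta)=\prod_{j\in\mathcal J}(\zeta-\theta_j)^2,\qquad\tilde U=\frac Uq\,\tilde q.$$
Let $\Omega$ be the set of complex points within distance $2$ of $I$. On its boundary, $|q|\ge1$ and $|U|\le2e^2$. So the entire function $U/q$ is bounded by $2e^2$ on $\Omega$. Also $|q-\tilde q|\le M\tau$ on $\Omega$, and hence $|U-\tilde U|\le M\tau$ there. The operator $\mathcal L$ has order $2m$, and its coefficients are bounded by $M$ on $I$. Cauchy's estimates give $|\mathcal LU-\mathcal L\tilde U|\le M\tau$ on $I$.

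The function $\tilde U$ is real on $\mathbb R$ and has at least $2m+2$ zeros in $I$. We have
$$\partial_\theta+\theta-s=e^{-(\theta-s)^2/2}\,\partial_\theta\,e^{(\theta-s)^2/2}.$$
By Rolle's theorem, each of the $2m$ first-order factors of $\mathcal L$ lowers the number of zeros in $I$ by at most one. So $\mathcal L\tilde U$ vanishes somewhere in $I$.

At that point $3/4-M\delta\le M\tau\le M\delta$. This is false for $\delta=\exp(-N^C)$ with $C$ large enough. ∎

### A.3 Interpolation with bounded coefficients

We first quantify the total positivity of the Gaussian kernel (Karlin, 1968).

**Lemma A.5.** *If $x_{i+1}-x_i\ge\delta$ for some $\delta\in(0,1]$, and $\theta_1<\dots<\theta_J$, then*
$$\det[K(x_i,\theta_j)]\ge(2^{-J}\delta)^{J(J-1)/2}\prod_iK(x_i,\theta_i)\prod_{i<j}\min(1,\theta_j-\theta_i).$$

*Proof.* Rescaling rows and columns changes both sides equally. So we may replace $K(x,\theta)$ by $e^{x\theta}$ and assume $\theta_1=0$. We use induction on $J$, the case $J=1$ being trivial. Subtracting consecutive rows gives
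$$\det[e^{x_i\theta_j}]=\theta_2\cdots\theta_J\int_{\prod_{i\ge2}[x_{i-1},x_i]}\det[e^{y_i\theta_j}]_{i,j\ge2}\,dy.$$
The integrand is nonnegative by induction. Restrict to $y_i\in[x_i-\delta/2,x_i]$, where the $y_i$ are $\delta/2$-separated, and apply the inductive bound. It remains to note that
$$\int_{x_i-\delta/2}^{x_i}\theta_ie^{y\theta_i}\,dy\ge\frac\delta4\min(1,\theta_i)\,e^{x_i\theta_i}$$
and that $\delta/4\ge2^{-J}\delta$. ∎

From now on, $\delta$ is the constant of Lemma A.4.

**Lemma A.6.** *There is $\tau\in[1/M,\delta]$, depending only on $N$, with the following property. Let $x_1,\dots,x_J$ be as in Lemma A.4. For every $\varphi\in\mathcal F$ there are $a_i\in\mathbb C$ with $\sum_i|a_i|\le M$ and*
$$\Big|\varphi(\theta)-\sum_{i=1}^Ja_iK(x_i,\theta)\Big|\le M\omega(\theta)\qquad\text{for all }\theta\in\mathbb R.$$

*Proof.* The case $J=0$ is trivial. For $\zeta\in\mathbb C^J$, let $V(\zeta)$ be the product of $\zeta_j-\zeta_i$ over the pairs $i<j$ with $\theta_j-\theta_i\le1$. Define
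$$H(\zeta)=\det[K(x_i,\zeta_j)]/V(\zeta).$$
Define $H_i$ in the same way, with $\varphi$ in place of $K(x_i,\cdot)$. These functions are entire, because the determinants vanish whenever two nodes coincide.

On the torus $\{|\zeta_j-\theta_j|=2j\text{ for all }j\}$, every factor of $V$ has modulus at least $1$. By the maximum principle, $|H|$ and $|H_i|$ are at most $M_1=R!\,e^{4R^3}$ on the enclosed polydisc.

At the centre, Lemma A.5 and $|x_i-\theta_i|\le R$ give
$$H(\theta_1,\dots,\theta_J)\ge1/M_2,\qquad M_2=(2^R/\delta)^{R^2}e^{R^3}.$$
Coincident $\theta_j$ are covered by taking limits.

Set $\tau=\min\{\delta,1/(4M_1M_2)\}$. By the Schwarz lemma, $|H|\ge1/(2M_2)$ on the polydisc $\max_j|\zeta_j-\theta_j|\le\tau$, which contains $(z_1,\dots,z_J)$. On this polydisc, the coefficients $a_i(\zeta)=H_i(\zeta)/H(\zeta)$ are continuous and bounded by $2M_1M_2$.

Suppose first that the $\zeta_j$ are distinct. By Cramer's rule, $\psi=\varphi-\sum_ia_i(\zeta)K(x_i,\cdot)$ vanishes at every $\zeta_j$. Given a real $\theta$, divide $\psi$ by the factors $(\,\cdot-\zeta_j)$ for which $|\theta-\zeta_j|\le1$. Applying the maximum principle on the disc of radius $2$ about $\theta$ gives
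$$|\psi(\theta)|\le e^4\Big(1+\sum_i|a_i(\zeta)|\Big)\prod_j\min(1,|\theta-\zeta_j|).$$
Now let $\zeta\to(z_1,\dots,z_J)$. ∎

### A.4 Completing the proof

Fix $\tau$ as in Lemma A.6. Write $\Delta=\Delta(\pi)$, $g=f_\pi-\hat f$ and $\rho=f_\pi/\hat f$. Taylor's theorem and $f_\pi,\hat f\le1$ give
$$\rho-1-\log\rho\ge\frac{(\rho-1)^2}{2\max(1,\rho)^2}\ge\frac{g^2}2.$$
Since $\int(1-\rho)\,d\nu=\int U\,d\pi$, it follows that
$$\Delta\ge\frac12\int g^2\,d\nu+\int U\,d\pi.\tag{3}$$

By Markov's inequality, the set $A=\{x\in\operatorname{supp}\nu:g(x)^2\le2\Delta/\delta\}$ has mass at least $1-\delta$. Choose $x_1,\dots,x_J\in A$ by Lemma A.4. For $\varphi\in\mathcal F$, Lemma A.6 gives
$$\Big|\int\varphi\,d(\pi-\hat\pi)\Big|\le\sum_i|a_i|\,|g(x_i)|+M\int\omega\,d(\pi+\hat\pi).$$
The first term is at most $M\sqrt\Delta$, because $x_i\in A$. For the second, Lemma A.3 gives $\omega\le M\sqrt U$. We have $\int U\,d\hat\pi=0$, and $\int U\,d\pi\le\Delta$ by (3). By Cauchy–Schwarz, the second term is also at most $M\sqrt\Delta$. Taking the supremum over $\varphi$ proves the theorem. ∎

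## B Proof of Theorem 4.2

Following Polyanskiy & Sellke (2025), we view the optimality conditions as equations for a sum of independent points on a curve. When $\kappa$ is small, there are $2k-1$ equations but only $2k-2$ free parameters. We take $N=\lceil2L\rceil$, so $P=L^{O(1)}$. Since $\hat\pi$ has $O(L^2)$ atoms, it suffices to treat each such $k\ge2$ separately. Put $m=2k-1$.

**Reduction to a small-ball estimate.** Let a parameter $p$ consist of points $\theta_1,\dots,\theta_k\in[-L,L]$ and a distribution $\pi'$ on the first $k-1$ of them. The parameter set has dimension $m-1$. Let $(t_1,\dots,t_{2k})=(\theta_1,\theta_1,\dots,\theta_k,\theta_k)$. Using square brackets for divided differences, define
$$T_l(x)=\frac{K(x,\cdot)[t_1,\dots,t_l]}{f_{\pi'}(x)},\qquad T=(T_2,\dots,T_{2k}):[-L,L]\to\mathbb R^m.$$
We have $f_{\pi'}\ge e^{-2L^2}$ on $[-L,L]$. By the Hermite–Genocchi formula, $T$ and its first two derivatives in $(x,p)$ are bounded by $M$.

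Suppose $\hat\pi$ has $k$ atoms and $\kappa\le\eta$. Label the atoms so that merging $\theta_k$ into a neighbour gives a $\pi'$ with $W_1(\pi',\hat\pi)\le\eta$. Then $|f_{\pi'}-\hat f|\le\eta$. Since $D-1$ has a double zero at each atom, $D[t_1,\dots,t_l]=0$ for $l\ge2$. Hence $|\sum_iT(x_i)|\le nM\eta$. The same holds after moving $p$ to the nearest point of an $\eta$-net, which has size at most $M\eta^{-(m-1)}$. It therefore suffices to prove, for each fixed $p$, that
$$\mathbb P\Big(\Big|\sum_iT(x_i)\Big|\le nM\eta\Big)\le(\beta n)^P\eta^{m-1/2}.\tag{4}$$

**The Jacobian is large somewhere.** Let $G(y)=\det[T'(y_1),\dots,T'(y_m)]$ for $y\in[-L,L]^m$. Put $u_i=i/(2k)$ for $1\le i\le2k$. For distinct nodes $t_l$,
$$\det[T_l(u_i)]_{i,l\le2k}=\frac{\det[K(u_i,t_l)]}{\prod_{j<l}(t_l-t_j)\prod_if_{\pi'}(u_i)}.$$
By Lemma A.5 this is at least $1/M$, and the bound extends to repeated nodes by continuity.

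Newton's interpolation formula for $K(x,\cdot)$, integrated against $\pi'$, gives $1=T_1+\sum_{l\ge2}c_lT_l$ for constants $c_l$. So we may replace $T_1$ by $1$ in the determinant. Subtracting consecutive rows shows that the determinant equals the integral of $G$ over $\prod_i[u_i,u_{i+1}]$. Hence $|G(y^0)|\ge1/M$ for some $y^0\in[0,1]^m$.

**The Jacobian is rarely small.** The function $\tilde G(y)=G(y)\prod_if_{\pi'}(y_i)^2$ is entire. It is bounded by $M$ when all $|y_i|\le9L$. It also satisfies $|\tilde G|\le|G|$ on the cube and $|\tilde G(y^0)|\ge1/M$.

For $y$ on the boundary of the cube, apply Lemma A.2 to $s\mapsto\tilde G(y^0+s(y-y^0))$, with $a=0$ and $r=1$. It shows that $|G|\le\lambda$ only on a set of $s\in[0,1]$ of length at most $M\lambda^{1/P_0}$, where $P_0=L^{O(1)}$ is a fixed integer. Integrating over the rays from $y^0$, any $m$ of the data points satisfy
$$\mathbb P(|G|\le\lambda)\le\beta^mM\lambda^{1/P_0}.\tag{5}$$

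**Combining blocks.** Take $\lambda=\eta^{1/(4m)}$. Form $q=4m^2P_0$ disjoint blocks of $m$ data points, which is possible because $n\ge L^C$. By (5) and independence, the probability that $|G|\le\lambda$ on every block is at most $(\beta^mM)^q\eta^m$.

Next, fix one block and condition on the data outside it. Split $[-L,L]^m$ into $(M/\lambda)^m$ cubes of side at most $\lambda/M$. At a point with $|G|>\lambda$, the Jacobian matrix of $y\mapsto\sum_iT(y_i)$ has least singular value at least $\lambda/M$. If the cubes are small enough, the Jacobian varies by at most half this amount within a cube. The map then expands distances by at least $\lambda/M$ on any cube containing such a point.

So within $\{|G|>\lambda\}$, the preimage of a ball of radius $nM\eta$ has volume at most $M(n\eta/\lambda^2)^m=Mn^m\eta^{m-1/2}$. The block has density at most $\beta^m$. Summing over the $q$ blocks, and adding the probability that all blocks have $|G|\le\lambda$, proves (4). ∎
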